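# Exact Preferential Sensing beyond the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferential sensing measures a high-priority part $x_H$ and a low-priority part $x_L$ of a signal with one sparse $\{0,\pm1\}$ matrix. This paper asks whether $\ell_1$ minimization can return $x_H$ exactly while failing on $x_L$, even though every row involves $x_L$. Gaussian density evolution suggests that it cannot. We show that it can. Let the low-priority block be a random $m\times n_L$ matrix of bounded degree. Let $x_L$ be any fixed vector with at most $(1-\eta)n_L-m$ nonzero entries, a number that may exceed $m$. Then $\Omega(m)$ high-priority entries of logarithmic degree are recovered exactly with high probability. We prove this for basis pursuit with regular low-priority blocks of column degree two, for basis pursuit with larger regular degrees when the high-priority edges are attached in bundles, and for all bounded degree distributions under an $\ell_1$ loss. Conversely, for independent blocks and generic amplitudes, sublogarithmic degrees cannot give an exact $x_H$ while linearly many entries of $x_L$ are missed. In a high-compression limit with a dense, unpenalized high-priority block, we find the sharp threshold. The main step shows that the optimal dual face keeps linear dimension after recovery has failed.

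## 1 Introduction

We study the measurement model
$$y=A_Hx_H+A_Lx_L+w,\tag{1}$$
where $y\in\mathbb R^m$ is observed, $x_H\in\mathbb R^{n_H}$ has high priority, $x_L\in\mathbb R^{n_L}$ has low priority, and $w$ is noise. Zhang, Abdi and Fekri [1] draw $[A_H,A_L]$ from an ensemble modeled on *low density parity check* (LDPC) codes, decode with an $\ell_1$ regularizer, and favor $x_H$ through the degree distributions. They call this *preferential sensing*. Their noiseless design criterion asks that the mean squared error $E_H$ of $x_H$ vanish, and it leaves the error $E_L$ of $x_L$ free.

Can this freedom ever be used? In other words, can the $\ell_1$ decoder be exactly right about $x_H$ while it is wrong about $x_L$? Reserving rows for $x_H$ would make this trivial, but in the ensembles of [1] every row meets at least two low-priority entries.

The *density evolution* (DE) of [1] suggests a negative answer. For $w=0$, regular degrees and vanishing message variances, it reads
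$$E_H^{(t+1)}=\big(D_HE_H^{(t)}+DE_L^{(t)}\big)/d_H .$$
Here $d_H$ is the column degree of $A_H$, and $D_H,D$ are the row degrees of $A_H,A_L$. Thus $E_H$ could vanish only together with $E_L$, and would otherwise decay no faster than $1/d_H$.

We show that the true behavior is different. The DE spreads the error of $x_L$ over all rows, whereas the linear program leaves a positive fraction of the rows untouched. A column of large degree meets many of these rows, and they determine its value.

**Related work.** The threshold for recovering a whole sparse vector from Gaussian measurements is known [2, 3], and guarantees for sparse matrices appear in [4, 5]. Non-uniform sparsity has been handled by weights [6], by power allocation [7], and by leaving one block unpenalized [8]. The exact recovery statements in these works concern the entire signal. The same is true of error correction and demixing [9, 10, 11], where both components are recovered. In our setting $x_L$ need not even be identifiable.

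Rows that miss the support of a signal are the basis of verification decoding [12]. A decoder that ignores the structure of $A_L$ could also use them, by treating $A_Lx_L$ as a sparse corruption as in [9]. The difficulty with the joint $\ell_1$ program is that its wrong estimate of $x_L$ is free to use these rows too. To our knowledge, exact recovery of one block inside the failure region of this program has not been established before.

Our main argument adapts the insertion-and-counting idea behind Kesten's pattern theorem [13]. We also use the contraction principle [14], spectral bounds for random graphs [15, 16], and the universality theorem of Oymak and Tropp [17].

**Contributions.**

- **Exact recovery.** For the three designs of Sec. 3.2, and under the sparsity condition (3), mean degree $C\log n$ suffices to recover $cm$ arbitrary high-priority entries exactly. No rows are added, and the estimate of $x_L$ is unchanged.
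- **Bounded degrees.** For the same designs, if the decoder knows a bound on $\|x_H\|_\infty$, the error caused by $x_L$ decays exponentially in $d_H$.
- **A sharp threshold.** For low-priority columns of degree two, large row degree and a dense unpenalized $A_H$, we determine the largest admissible ratio $n_H/m$.
- **Converse results.** For independent blocks and generic amplitudes, logarithmic degree is necessary whenever linearly many entries of $x_L$ are missed. For Gaussian $A_L$, basis pursuit does not show the phenomenon at any degree.

**Organization.** Sec. 2 sets up the problem. Sec. 3 gives the designs and their guarantees, Sec. 4 gives the converse results, and Sec. 5 concludes. Proofs are in the appendices.

## 2 Problem Description

We call columns *variables* and rows *checks*. Two assumptions hold throughout.

- The support of $A_L$ is a uniformly random bipartite graph with prescribed variable and check degrees, all in $[2,\Delta]$. The nonzero entries are independent uniform signs. We call $A_L$ *$(d_L,D)$-regular* if all variables have degree $d_L$ and all checks have degree $D$.
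- For given $\beta\ge0$ and $K\in[1,\infty]$, the decoder is
$$(\hat x_H,\hat x_L)\in\arg\min_{z_H,z_L}\ \beta\|z_H\|_1+\|z_L\|_1+K\|y-A_Hz_H-A_Lz_L\|_1.\tag{2}$$

The choice $K=\infty$ is *basis pursuit*, the noiseless limit of Lasso, and it is unweighted when $\beta=1$. We say that $x_H$ is *recovered exactly* if every minimizer has $\hat x_H=x_H$.

Let $S_H,S_L$ be the supports of the two parts, with sizes $k_H,k_L$. Thms. 1–3 assume that, for some fixed $\eta>0$,
$$k_L+m\le(1-\eta)n_L.\tag{3}$$
When $(1-\eta)n_L>2m$ this permits $k_L>m$. In that case $y$ does not determine $x_L$, even if $S_L$ and $x_H$ are known.

Put $y_L=A_Lx_L$. Linear programming duality gives
$$F(v):=\min_z\ \|z\|_1+K\|v-A_Lz\|_1=\sup_{u\in\mathcal P}\langle u,v\rangle,\qquad \mathcal P=\{u:\|A_L^\top u\|_\infty\le1,\ \|u\|_\infty\le K\}.$$
The *optimal dual face* is the nonempty polyhedron
$$\mathcal U=\{u\in\mathcal P:\langle u,y_L\rangle=F(y_L)\}.$$
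The error $h=\hat x_H-x_H$ minimizes
$$F(y_L+w-A_Hh)+\beta\|x_H+h\|_1.\tag{4}$$
In particular, if $w=0$ and some minimizer has $\hat x_H=x_H$, then $\hat x_L$ attains $F(y_L)$ and
$$A_H^\top u\in\beta\,\partial\|x_H\|_1\quad\text{for some }u\in\mathcal U.\tag{5}$$

**Notations.** We write $n=n_H+n_L$, $\mathbf a_j$ for column $j$ of $A_L$, and $\mathbf e_a$ for a coordinate vector. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Delta$, $\eta$, and on $K$ when it is finite. "Whp" means with probability tending to one as $m\to\infty$.

## 3 Sensing Matrix for Exact Preferential Sensing

### 3.1 The optimal dual face

Condition (5) imposes $k_H$ equations on $u$, so we need $\mathcal U$ to be large. Our first result says that it contains a cube of linear dimension, whether or not $x_L$ is recovered.

**Theorem 1.** *Fix $M\ge1$ and a vector $x_L$ satisfying (3). There is $c=c(\Delta,\eta,M)>0$ such that the following holds with probability $1-O(e^{-cm})$. If $\|u\|_2^2\le Mm$ on $\mathcal P$, then there are $u\in\mathcal U$ and a set $\mathcal C$ of at least $cm$ checks such that*
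$$u+v\in\mathcal U\quad\text{whenever }\operatorname{supp}v\subseteq\mathcal C\text{ and }\|v\|_\infty\le\kappa:=1/(4\Delta).$$

The proof, in App. A, never computes the solution of the linear program. It inserts new checks in a way that preserves the solution and leaves them slack. By symmetry, many of the old checks must then be slack as well.

### 3.2 Sensing matrix design

We take $A_H=QB$ with $Q\in\mathbb R^{m\times m}$. The matrix $B\in\mathbb R^{m\times n_H}$ is independent of $(A_L,Q)$. Its entries are iid, equal to each of $\pm1$ with probability $d_H/(2m)$ and to $0$ otherwise.

- **Design I (basis pursuit, degree two).** Here $K=\infty$, $A_L$ is $(2,D)$-regular with $D\ge3$, and $Q=I$. The optimized low-priority block reported in [1] is of this kind, with $D=4$.
- **Design II (basis pursuit, bundled edges).** Here $K=\infty$ and $A_L$ is $(d_L,D)$-regular with $3\le d_L<D$. Give the low-priority variables iid uniform ranks in $[0,1]$. Let $J$ consist of those ranked below every other variable with which they share a check. The columns of $Q$ are the $\mathbf a_j$ with $j\in J$, padded with zero columns. They have disjoint supports.
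- **Design III ($\ell_1$ loss).** Here $K\in[1,\infty)$ is any constant, the degrees of $A_L$ in $[2,\Delta]$ are arbitrary, and $Q=I$.

In each design $A_H$ has entries in $\{0,\pm1\}$ and mean column degree at most $d_H$. No design uses knowledge of $x_L$.

**Theorem 2.** *In each of Designs I–III there are constants $c,C,C'$ with the following property. Let $x_L$ be any fixed vector satisfying (3), let $w=0$, and let $C\log n\le d_H\le m$.*

*(a) If $n_H\le cm$ and $\beta=1$, then whp every $x_H\in\mathbb R^{n_H}$ is recovered exactly.*

*(b) If $1\le k\le n_H$, $k\log(en_H/k)\le cm$ and $\beta=C'\sqrt{d_H\log(en_H/k)}$, then whp every $k$-sparse $x_H$ is recovered exactly.*

When $x_H$ is recovered exactly, the possible values of $\hat x_L$ are the minimizers for $F(y_L)$. Hence $x_L$ is estimated just as if $x_H$ were absent.

Next we allow noise and degrees that do not grow with $n$.

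**Theorem 3.** *In each of Designs I–III, let $x_L$ be fixed and satisfy (3). Let $n_H\le cm$, $\beta=1$, $C\le d_H\le m$ and $w\sim\mathcal N(0,\sigma^2I)$. Suppose $\|x_H\|_\infty\le R$, and add the constraint $\|z_H\|_\infty\le R$ to (2). Then whp over $(A_L,Q)$,*
$$\mathbb E_{B,w}\|\hat x_H-x_H\|_1\le CRn_He^{-cd_H}+\frac{C\sigma m}{\sqrt{d_H}} .$$

**Remark.** The bound does not involve the amplitudes of $x_L$. For $\sigma=0$ it gives $E_H\le CR^2e^{-cd_H}$, in contrast with the $1/d_H$ rate suggested by the Gaussian approximation.

Both theorems are proved in App. B.

### 3.3 Example with a sharp threshold

The constant produced by Thm. 1 is very small. In one limit the true constant can be computed. Let
$$\psi(\rho)=\inf_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\},\qquad g\sim\mathcal N(0,1),$$
be the Donoho–Tanner measurement ratio at sparsity $\rho$.

**Theorem 4.** *Consider Design I with $\beta=0$, $w=0$, $n_H=\lfloor\alpha m\rfloor$ and $d_H=pm$, where $\alpha>0$ and $p\in(0,1]$ are fixed. Fix $\gamma>0$. Let the entries of $x_L$ be iid and independent of the matrix. Each is zero with probability $1-\gamma/D$ and is otherwise drawn from a fixed density on $[-1,1]$. Put*
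$$\alpha^*=1-\psi(1-e^{-\gamma}).$$
*Let $m\to\infty$ and then $D\to\infty$. The probability that $x_H$ is recovered exactly tends to $1$ if $\alpha<\alpha^*$, and to $0$ if $\alpha>\alpha^*$. In the first case, $\|\hat x_L-x_L\|_1\ge cm$ with probability tending to $1$, where $c$ depends only on $\gamma$ and the density.*

For instance, $\gamma=0.1$ gives $\alpha^*\approx0.68$. The curve $1-\psi$ is the known threshold for $\ell_1$ decoding with sparse errors [11, 17]. What App. C adds is that it governs the joint program while that program fails on $x_L$.

## 4 Limits of Exact Preferential Sensing

In this section $w=0$, $\beta>0$ and $x_H$ is fixed. We take $A_H$, $A_L$ and $x_L$ to be independent. We also take $x_L$ to be *generic*, meaning that its support is fixed and its nonzero entries have a joint density.

**Theorem 5.** *Fix $\zeta>0$. There is $c=c(\Delta,\zeta)>0$ such that the following holds for every $K\in[1,\infty]$. Let $A_H$ have independent columns, where column $i$ has $d_i$ independent uniform signs in uniformly random positions. Suppose that $k_H\le m$, $k_H\to\infty$, and $d_i\le c\log k_H$ for at least half of the $i\in S_H$. Then whp no minimizer of (2) satisfies both*
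$$\hat x_H=x_H\qquad\text{and}\qquad|S_L\setminus\operatorname{supp}\hat x_L|\ge\zeta m .$$

Suppose, for example, that $k_L\ge(1+\zeta)m$. Some minimizer for $F(y_L)$ has at most $m$ nonzero entries, so it misses at least $\zeta m$ entries of $S_L$. Conditioning on the column degrees, we can apply Thm. 5 to Designs I and III. For $k_H$ proportional to $n$, the degree in Thm. 2 is then optimal up to a constant factor.

Sparsity of $A_L$ also matters. In the next statement only, we drop the first assumption of Sec. 2.

**Proposition 6.** *Let $K=\infty$ and $n_L\ge m$. Suppose that every $m$ columns of $A_L$ are linearly independent, as they almost surely are for a Gaussian matrix. Let the columns of $A_H$ be independent and symmetric. Then the probability that some minimizer has $\hat x_H=x_H$ and $\hat x_L\ne x_L$ is at most $2^{-k_H}$.*

Both statements are proved in App. D.

## 5 Conclusions

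An $\ell_1$ decoder can recover a high-priority block exactly while failing on the rest of the signal. In our three designs, a sparse low-priority block leaves slack in linearly many dual coordinates, and columns of logarithmic degree can use that slack.

Three questions remain open. We do not know whether the bundles in Design II can be removed at logarithmic degree. An exponential tail bound for the dual vector of Thm. 1 would suffice. We also do not know whether (3) can be weakened to $k_L\le(1-\eta)n_L$, or what the best ratio $n_H/m$ is at finite $D$.

## Appendix A: Proof of Thm. 1

We use the configuration model. Each node has as many *sockets* as its degree. The $E$ variable sockets carry independent signs $\epsilon_e$ and are matched uniformly to the check sockets, and parallel edges add. With bounded degrees the graph is simple with probability bounded away from zero [18]. Conditioning on simplicity therefore multiplies failure probabilities by at most a constant.

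Fix an integer $W\ge1$ with $W^2\ge2\Delta M/\eta$. Give the checks iid marks $\omega_a$, uniform on $[-W,W]$. The *canonical solution* $u^*$ is the point of $\mathcal U$ nearest to $\omega$. Call a check $a$ *free* if
$$(y_L)_a=0,\qquad|u^*_a|\le K-\tfrac14,\qquad|\langle\mathbf a_j,u^*\rangle|\le\tfrac34\ \text{ for all $j$ adjacent to }a .$$
The point $u^*$ and the set of free checks have the property required in the theorem. Let $r=\lceil cm\rceil$, and let $\mathcal B$ be the event that $\|u^*\|_2^2\le Mm$ and at most $r$ checks are free. It suffices to show $\mathbb P(\mathcal B)\le e^{-r}$ for small $c$ and large $m$. The proof has three parts.

**Part I: many edges can be moved.** Assume $\mathcal B$. Call $u\in[-K,K]^m$ *better* than $u^*$ if it has a larger inner product with $y_L$, or the same inner product and a smaller distance to $\omega$. The better points form a convex set, which misses the intersection of the slabs $\{|\langle\mathbf a_j,u\rangle|\le1\}$. All the slabs contain $u^*$. By Helly's theorem, at most $m$ of them already exclude every better point. Call the corresponding variables *basic*.

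By (3), at least $\eta n_L$ variables are neither basic nor in $S_L$. At most $\Delta Mm/W^2\le\eta n_L/2$ variables are adjacent to a check with $|u_a^*|>W$. After discarding these, at least $\eta n_L/2$ variables remain.

For each remaining $j$, choose $\theta_j\in\{\pm1\}$ with $\theta_j\langle\mathbf a_j,u^*\rangle\ge0$. Some socket $e_j$ of $j$, matched to a check $b$, has $\theta_j\epsilon_{e_j}u_b^*\ge0$. Define the *target*
$$\pi_j=u^*_b-\theta_j\epsilon_{e_j}/2,\qquad\text{so that}\qquad|\pi_j|=\big||u_b^*|-\tfrac12\big|\le\min(K,W)-\tfrac12 .$$
If $e_j$ is moved to a check with dual value $\pi$, then $\langle\mathbf a_j,u^*\rangle$ becomes
$$\langle\mathbf a_j,u^*\rangle-\theta_j/2+\epsilon_{e_j}(\pi-\pi_j).\tag{6}$$
This has modulus at most $3/4$ when $|\pi-\pi_j|\le1/4$.

Cut $[-W,W]$ into $8W$ intervals of length $1/4$. One of them, $I$, contains at least $\eta n_L/(16W)$ targets. Call the corresponding sockets $e_j$ *movable*.

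**Part II: insertion.** Choose a degree $D$ shared by at least $m/\Delta$ checks. Add $r$ new checks with $D$ sockets each and fresh marks. Choose a uniformly random ordered list of $rD$ distinct variable sockets and reconnect them to the new check sockets. Their old partners stay unused.

Let $\mathcal G$ be the event that $\mathcal B$ holds, all chosen sockets are movable, and all new marks lie in $I$. For small $c$ we have $rD\le\eta n_L/(32W)$. Since $E\le\Delta n_L$,
$$\mathbb P(\mathcal G)\ge\mathbb P(\mathcal B)\Big(\frac{\eta}{32W\Delta}\Big)^{rD}(8W)^{-r}.\tag{7}$$

On $\mathcal G$, the canonical solution of the enlarged system is $(u^*,\omega_{\rm new})$. To see this, note that the moved variables lie outside $S_L$, so the new measurement vector is $(y_L,0)$. The basic columns are unchanged, so no feasible point is better than $(u^*,\omega_{\rm new})$. This point is itself feasible, by (6) and because the new marks have modulus at most $K-1/4$.

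The same bounds show that all $r$ new checks are free. An old check can change status only if it was adjacent to a moved variable, and there are at most $r\Delta^2$ such checks. Hence $\mathcal G$ implies the event $\mathcal H$ that all new checks are free and at most $(2+\Delta^2)r$ checks are free in total.

**Part III: symmetry.** Let $\mathbb Q$ be the law under which the $E$ variable sockets are mapped by a uniform injection into all $E+rD$ check sockets, with independent signs and marks. The enlarged system has law $\mathbb Q$ conditioned on all new sockets being used. As $rD\le E/2$, that event has probability
$$\prod_{i=0}^{rD-1}\frac{E-i}{E+rD-i}\ge2^{-rD}.$$

Under $\mathbb Q$ the checks with $D$ sockets, old and new, are exchangeable. Given how many of them are free, the free ones form a uniformly random subset. Therefore
$$\mathbb P(\mathcal G)\le2^{rD}\,\mathbb Q(\mathcal H)\le2^{rD}\Big(\frac{(2+\Delta^2)\,r}{m/\Delta}\Big)^r .$$
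Together with (7), this gives $\mathbb P(\mathcal B)\le(Cr/m)^r$ with $C=C(\Delta,\eta,M)$. For small $c$ this is at most $e^{-r}$. ∎

## Appendix B: Proof of Thms. 2 and 3

### B.1 Supporting lemmas

In Design I we regard each variable as an edge joining its two checks. In the configuration model this gives a random $D$-regular multigraph, whose adjacency matrix we denote by $G$. Friedman's theorem, proved for this model in [15], states that whp all nontrivial eigenvalues of $G$ have modulus at most $2\sqrt{D-1}+o(1)$. So whp they are bounded by $\lambda=\min(2\sqrt D,\,0.98D)$.

Call an edge $\{a,b\}$ with socket signs $\epsilon,\epsilon'$ *aligned* with $\chi\in\{\pm1\}^m$ if $\epsilon\chi_a=\epsilon'\chi_b$. For fixed $\chi$, edges are aligned independently with probability $1/2$. If $u\in\mathcal P$ and $u_a=\chi_a|u_a|$ for all $a$, then every aligned edge has $|u_a|+|u_b|\le1$.

**Lemma 7.** *In Design I, whp every $u\in\mathcal P$ satisfies $\#\{a:|u_a|>1+t\}\le20m\,(0.98)^{2t}$ for all integers $t\ge0$.*

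*Proof.* A fixed $\chi$ has fewer than $n_L/20$ aligned edges with probability at most $2^{-0.7n_L}$. Since $n_L=Dm/2\ge1.5m$, whp this happens for no $\chi$. Then $Y_0=\{a:|u_a|\le1\}$ spans at least $n_L/20$ edges, so $|Y_0|\ge m/20$.

Along any edge, $|u_a|$ changes by at most $1$. Hence $Y=\{a:|u_a|>1+t\}$ is at distance more than $t$ from $Y_0$, and
$$0=\mathbf 1_Y^\top G^t\mathbf 1_{Y_0}\ge D^t|Y||Y_0|/m-\lambda^t\sqrt{|Y||Y_0|}.$$
Rearranging gives the claim. ∎

**Lemma 8.** *In each design, under (3), there are constants $c_0,C_0$ such that whp over $(A_L,Q)$ there exist $v\in\mathbb R^m$ and $\mathcal C\subseteq[m]$ with*

1. $|\mathcal C|\ge c_0m$ *and* $\sum_ae^{c_0|v_a|}\le C_0m$;
2. $F(y_L+Qt)\ge F(y_L)+\langle v,t\rangle+\kappa\|t_{\mathcal C}\|_1$ *for all* $t\in\mathbb R^m$;
3. $F(w)\le C_0\sqrt m\,\|w\|_2$ *for all* $w\in\mathbb R^m$.

*Proof.* First, whp $\|u\|_2^2\le Mm$ on $\mathcal P$ for a constant $M$. In Design I this follows from Lemma 7, and in Design III from $\|u\|_\infty\le K$. In Design II we use [16, Thm. 2]: whp the smallest singular value of $A_L$ is at least $\sqrt{D-1}-(1+o(1))\sqrt{d_L-1}$. This suffices because $\|A_L^\top u\|_2^2\le n_L$ on $\mathcal P$. Property 3 follows in all three designs.

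Thm. 1 now provides $u\in\mathcal U$ and a set $\mathcal C_0$ of at least $cm$ checks. Maximizing over the cube that it describes gives
$$F(y_L+s)\ge F(y_L)+\langle u,s\rangle+\kappa\|s_{\mathcal C_0}\|_1\qquad\text{for all }s.$$
In Designs I and III, take $v=u$ and $\mathcal C=\mathcal C_0$. The exponential moment comes from Lemma 7 or from $\|u\|_\infty\le K$.

In Design II, take $v=Q^\top u$, so that $\|v\|_\infty\le1$. Let $\mathcal C$ index the columns of $Q$ that meet $\mathcal C_0$. Their supports are disjoint, so $\|(Qt)_{\mathcal C_0}\|_1\ge\|t_{\mathcal C}\|_1$. At least $|\mathcal C_0|$ variables are adjacent to $\mathcal C_0$. The ranks are independent of $\mathcal C_0$, and each of these variables lies in $J$ with probability at least $\Delta^{-2}$. Changing one rank changes $|\mathcal C|$ by at most $\Delta^2$. McDiarmid's inequality gives $|\mathcal C|\ge c_0m$ whp. ∎

From now on we condition on such $A_L,Q,v,\mathcal C$. Write $d=d_H$, $p=d/m$ and $N(h)=\mathbb E\|Bh\|_1$.

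**Lemma 9.** *If $\|b\|_\infty\le d$ and $\|b\|_2^2\le md$, then $\sum_i|b_ih_i|\le3N(h)$ for all $h$. In particular, for every nonempty $S\subseteq[n_H]$,*
$$\mu_{|S|}\|h_S\|_1\le3N(h),\qquad\text{where }\mu_k=\min\big(d,\sqrt{md/k}\big).\tag{8}$$

*Proof.* Let $f_i=\operatorname{sign}(h_i)|b_i|/d$, so that $\|f\|_\infty\le1$ and $p\|f\|_2^2\le1$. For a row $\mathbf r$ of $B$,
$$\mathbb E|\langle\mathbf r,h\rangle|\ge\mathbb E\big[\langle\mathbf r,h\rangle\sin\langle\mathbf r,f\rangle\big]=p\sum_ih_i\sin f_i\prod_{j\ne i}\big(1-p(1-\cos f_j)\big).$$
Each product is at least $1-p\|f\|_2^2/2\ge1/2$, and $h_i\sin f_i\ge\frac23|h_if_i|$. Multiplying by $m$ gives the first claim. For (8), take $b=\mu_{|S|}\mathbf 1_S$. ∎

Put $\tau=\kappa c_0/6$ and define
$$Z(h)=\kappa\|(Bh)_{\mathcal C}\|_1-\langle v,Bh\rangle,\qquad\Xi=\sup_{\|h\|_\infty\le1}\big[3\tau N(h)-\beta\|h\|_1-Z(h)\big]\ge0 .$$

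**Lemma 10.** *There is $c_1>0$ such that, if $1\le d\le m$ and $n_He^{-c_1\beta^2/d}\le c_1m$, then $\mathbb E\,\Xi\le Cn_He^{-cd}$.*

*Proof.* Write $Z(h)=\sum_a\varphi_a((Bh)_a)$, where $\varphi_a$ is Lipschitz with constant $\ell_a=1+|v_a|$. We have $\mathbb EZ(h)\ge6\tau N(h)$. Let $\Omega(h)=3\tau N(h)+\beta\|h\|_1$, and let $\xi_a$ be independent uniform signs. Symmetrization over the rows of $B$, followed by contraction, gives
$$\mathbb E\,\Xi\le\mathbb E\sup_h\big[\mathbb EZ(h)-Z(h)-\Omega(h)\big]\le\mathbb E\sup_h\Big[2\sum_a\xi_a\varphi_a((Bh)_a)-\Omega(h)\Big]\le\mathbb E\sup_h\big[\langle g,h\rangle-\Omega(h)\big],$$
where $g_i=2\sum_a\xi_a\ell_aB_{ai}$.

The offset $\Omega$ does not affect the usual proof of contraction. Averaging over one sign $\xi_a$ gives an expression of the form
$$\sup_{h,h'}\big[\varphi_a((Bh)_a)-\varphi_a((Bh')_a)+\Psi(h)+\Psi(h')\big].$$
Bound the difference by $\ell_a|(Bh)_a-(Bh')_a|$, and remove the modulus using the symmetry between $h$ and $h'$.

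The $g_i$ are iid, because the entries of $B$ are symmetric. By property 1, for $|t|\le c_0/4$,
$$\mathbb Ee^{tg_i}\le\exp\Big(p\sum_a\big(\cosh(2t\ell_a)-1\big)\Big)\le e^{Cdt^2}.$$
Hence $\mathbb P(|g_i|>s)\le2\exp(-c_2\min(s^2/d,s))$ for some $c_2>0$.

Let $b_i=|g_i|\mathbf 1\{\beta<|g_i|\le\tau d\}$. For $\|h\|_\infty\le1$,
$$\langle g,h\rangle\le\beta\|h\|_1+\sum_ib_i|h_i|+\sum_i|g_i|\mathbf 1\{|g_i|>\tau d\}.$$
If $\|b\|_2^2\le\tau^2md$, the middle term is at most $3\tau N(h)$ by Lemma 9. In any case it is at most $n_Hd$. The last term has mean at most $Cn_He^{-cd}$. Thus
$$\mathbb E\,\Xi\le Cn_He^{-cd}+n_Hd\ \mathbb P\big(\|b\|_2^2>\tau^2md\big).$$

For all $s\ge0$ we have $\mathbb P(b_i>s)\le2\exp(-c_2\max(s,\beta)^2/d)$. Integrating gives $\mathbb E\exp(c_2b_i^2/(2d))\le1+4e^{-c_2\beta^2/(2d)}$. By Markov's inequality,
$$\mathbb P\big(\|b\|_2^2>\tau^2md\big)\le\exp\big(4n_He^{-c_2\beta^2/(2d)}-c_2\tau^2m/2\big).$$
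With $c_1=c_2\tau^2/16$, this is at most $e^{-c_2\tau^2m/4}$. Since $d\le m$, the lemma follows. ∎

### B.2 Completion of the proofs

Let $h$ minimize (4), and let $S\supseteq S_H$ be nonempty. Since $F$ is even and subadditive, property 2 gives
$$F(y_L+w-A_Hh)-F(y_L+w)\ge Z(h)-2F(w).$$
We also have $\|x_H+h\|_1-\|x_H\|_1\ge\|h\|_1-2\|h_S\|_1$. By homogeneity, $Z(h)+\beta\|h\|_1\ge3\tau N(h)-\Xi\|h\|_\infty$. Comparing the values of (4) at $h$ and at $0$ therefore yields
$$3\tau N(h)\le2\beta\|h_S\|_1+\Xi\|h\|_\infty+2F(w).$$
If $\beta\le\tau\mu_{|S|}/3$, then (8) turns this into
$$\tau N(h)\le\Xi\|h\|_\infty+2F(w).\tag{9}$$

We now check this condition on $\beta$ and the hypothesis of Lemma 10.

- In Thm. 2(a) and Thm. 3, take $S=[n_H]$. Then $n_H\le c_1m$ and $\mu_{n_H}\ge\sqrt d\ge3/\tau$.
- In Thm. 2(b), take $|S|=k$ and $C'=c_1^{-1/2}$. Then $n_He^{-c_1\beta^2/d}=k/e\le c_1m$. The bound $\beta\le\tau d/3$ follows from $d\ge C\log n$. The bound $\beta\le\frac\tau3\sqrt{md/k}$ follows from $k\log(en_H/k)\le cm$.

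*Proof of Thm. 2.* Here $w=0$, and (8) with $|S|=1$ gives $N(h)\ge d\|h\|_\infty/3$. So by (9), a nonzero minimizer $h$ forces $\Xi\ge\tau d/3$. This event does not depend on $x_H$. By Lemma 10 its probability is at most $Cn_He^{-cd}=o(1)$. ∎

*Proof of Thm. 3.* The point $h=0$ satisfies the added constraint, so (9) still holds, now with $\|h\|_\infty\le2R$. By (8), $\sqrt d\,\|h\|_1\le3N(h)$. Take expectations in (9), and use Lemma 10 together with $\mathbb EF(w)\le C_0\sigma m$. ∎

## Appendix C: Proof of Thm. 4

In this appendix constants do not depend on $D$. Both $o(\cdot)$ and "whp" refer to the limit $m\to\infty$ followed by $D\to\infty$. Write $y_a$ for the entries of $y_L$, and put $s_a=\operatorname{sign}y_a$ and $O=\operatorname{supp}y_L$. We compare $\mathcal U$ with
$$\mathcal U_0=\tfrac12\partial\|y_L\|_1=\{u:\ u_a=s_a/2\text{ on }O,\ |u_a|\le1/2\text{ off }O\}.$$

**Part I: local statistics.** For fixed $D$ the graph is locally a tree, and averages of bounded local statistics concentrate. On the tree, $y_a$ converges in total variation as $D\to\infty$ to a symmetric compound Poisson variable $Y$ with $\mathbb P(Y=0)=e^{-\gamma}$. Hence $|O|/m\to1-e^{-\gamma}$, and only $o(m)$ checks have $0<|y_a|<1/D$.

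Fix $c_3>0$ with $\mathbb P(|Y|\ge c_3)\ge8c_3$. For $\chi\in\{\pm1\}$, call an edge $\{a,b\}$ with socket signs $\epsilon,\epsilon'$ a *$\chi$-edge at $a$* if $|y_b|\ge c_3$ and $\epsilon\chi=\epsilon's_b$. Call $a$ *typical* if $|y_a|\le D^{1/4}$ and $a$ has at least $c_3D$ $\chi$-edges for each $\chi$.

For large $D$, the $D$ edges at $a$ are, independently on the tree, $\chi$-edges outside $S_L$ with probability at least $2c_3$. Also, $|y_a|$ is bounded by a $\mathrm{Bin}(D,\gamma/D)$ variable. Chernoff bounds show that whp at most $D^{-10}m$ checks are atypical.

**Part II: $\mathcal U$ is close to $\mathcal U_0$.** Let $u\in\mathcal U$ and define
$$f_a=(|u_a|-\tfrac12)_+,\qquad g_a=(\tfrac12-s_au_a)_+\mathbf 1_O(a),\qquad\Gamma=\sum_a|y_a|g_a .$$
Since $s/2\in\mathcal P$, optimality of $u$ gives
$$\Gamma\le\sum_a|y_a|f_a.\tag{10}$$

No edge inside $X=\operatorname{supp}f$ is aligned with the signs of $u$. A union bound over the $3^m$ signed sets shows that whp every such $X$ spans at most $2m$ edges. The spectral bound gives $D|X|^2/m-2\sqrt D|X|\le4m$, so $|X|\le4m/\sqrt D$. The rows of $G$ indexed by $X$ therefore form a matrix of norm at most $D\sqrt{|X|/m}+2\sqrt D\le4D^{3/4}$.

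Let $g'_b=g_b\mathbf 1\{|y_b|\ge c_3\}$. Let $a\in X$ be typical and put $\chi=\operatorname{sign}u_a$. Every $\chi$-edge $\{a,b\}$ has $|u_a|+s_bu_b\le1$, and hence $g'_b\ge f_a$. Thus $c_3D\sqrt{f_a}\le(G\sqrt{g'})_a$. Squaring and summing,
$$\sum_{a\text{ typical}}f_a\le CD^{-1/2}\|g'\|_1\le CD^{-1/2}\Gamma .$$
Lemma 7 and Cauchy–Schwarz give $\sum_{a\text{ atypical}}f_a\le CD^{-5}m$. As $|y_a|\le D$ always, (10) yields $\Gamma\le CD^{-1/4}\Gamma+CD^{-4}m$. Consequently, for large $D$ and all $u\in\mathcal U$,
$$\Gamma+\|f\|_1\le CD^{-4}m.\tag{11}$$

Since $g_a\le1+f_a$, we get
$$\|g\|_1\le D\Gamma+\|f\|_1+\#\{a:0<|y_a|<1/D\}=o(m).$$
So $u$ is within $o(m)$ of $\mathcal U_0$ in $\ell_1$. By the uniform tails of Lemma 7, it is within $o(\sqrt m)$ in $\ell_2$.

For the reverse direction, fix $u\in\mathcal U$. Let $\mathcal C$ be the set of $a\notin O$ all of whose neighbors $b$ have $f_b\le1/D$. By (11), it omits at most $D^2\|f\|_1=o(m)$ checks outside $O$. Replacing $u$ on $\mathcal C$ by any values of modulus at most $1/2-1/D$ preserves both feasibility and the objective. Thus $\mathcal U$ contains a cube in the coordinates $\mathcal C$, whose center we call $u^\circ$. Every point of $\mathcal U_0$ is within $o(\sqrt m)$ of this cube.

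**Part III: the threshold.** For a compact set $\mathcal V$ not containing $0$, put
$$\delta(\mathcal V)=\mathbb E\Big(\max_{u\in\mathcal V}\frac{\langle\mathbf g,u\rangle}{\|u\|_2}\Big)_+^2,\qquad\mathbf g\sim\mathcal N(0,I_m).$$
Points of $\mathcal U_0$ have norm at least $c\sqrt m$, so Part II gives $\delta(\mathcal U)=\delta(\mathcal U_0)+o(m)$. The cone generated by $\mathcal U_0$ is polar to the descent cone of $\|\cdot\|_1$ at $y_L$. By [3], that descent cone has statistical dimension $m\psi(|O|/m)+o(m)$, and the statistical dimensions of polar cones sum to $m$. Hence $\delta(\mathcal U)=(\alpha^*+o(1))m$.

We use the following case of [17, Thm. I]. Fix $p,\varrho,\varepsilon>0$, and let $\mathcal V$ also be convex with $\delta(\mathcal V)\ge\varrho m$. Then, uniformly in $\mathcal V$, the probability that $\ker B^\top$ meets $\mathcal V$ tends to $1$ if $n_H\le(1-\varepsilon)\delta(\mathcal V)$, and to $0$ if $n_H\ge(1+\varepsilon)\delta(\mathcal V)$.

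If $\alpha>\alpha^*$, then whp no $u\in\mathcal U$ has $B^\top u=0$. So (5) fails.

If $\alpha<\alpha^*$, apply the result to $\mathcal V=(1-\theta)\mathcal U+\theta u^\circ$. Since $\mathcal U$ has diameter at most $C\sqrt m$, a small fixed $\theta>0$ keeps $\delta(\mathcal V)/m$ above $(\alpha+\alpha^*)/2$. Whp we obtain $u\in\mathcal V$ with $B^\top u=0$. This point is the center of a cube in $\mathcal U$ of half-width $\theta/4$ in the coordinates $\mathcal C$, so
$$F(y_L-Bh)\ge F(y_L)+\tfrac\theta4\|(Bh)_{\mathcal C}\|_1 .$$
Because $\psi(\rho)\ge\rho$, we have $\alpha<e^{-\gamma}$, so $|\mathcal C|-n_H$ is linear in $m$. Restricted to $\mathcal C$, each column of $B$ lies in the span of the earlier ones with probability at most $(1-p/2)^{|\mathcal C|-n_H}$. So whp this restriction is injective, and $h=0$ is the only minimizer of (4).

In that case (11) gives $\|\hat x_L\|_1=F(y_L)\le\frac12\|y_L\|_1+o(m)$. On the other hand,
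$$\|x_L\|_1-\tfrac12\|y_L\|_1=\tfrac12\sum_a\Big(\sum_{j\sim a}|(x_L)_j|-|y_a|\Big)\ge cm\quad\text{whp},$$
since a positive fraction of checks receive two terms of opposite sign and of size bounded below. This proves the last assertion. ∎

## Appendix D: Proof of Thm. 5 and Prop. 6

Given a subspace $V\subseteq\mathbb R^m$, put checks $a$ and $b$ in the same *$V$-class* if $\mathbf e_a-\mathbf e_b\in V$ or $\mathbf e_a+\mathbf e_b\in V$. This is an equivalence relation, and its classes can only merge as $V$ grows. For a set $\Lambda$ of low-priority variables, let $V_\Lambda$ be the span of their columns.

**Lemma 11.** *There is $q=q(\Delta,\zeta)\in(0,1)$ with $q\le\zeta/4$ such that whp every $\Lambda$ with $|\Lambda|-\dim V_\Lambda\ge\zeta m/2$ has a $V_\Lambda$-class of size at least $2qm$.*

*Proof.* Work in the configuration model and fix $\Lambda$. Expose its columns in order, omitting the last $\lceil\zeta m/8\rceil$. At least $\zeta m/4$ check sockets are then unused at every step.

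Let $V'$ be the span of the columns exposed so far. Call a step *bad* if all $V'$-classes have size below $2qm$ and the next column lies in $V'$. Once all but one of that column's sockets are exposed, membership in $V'$ confines the last socket to a single class. So each step is bad with conditional probability at most $8\Delta q/\zeta$.

For large $m$, a set $\Lambda$ that violates the lemma has at least $\zeta m/4$ bad steps. A union bound over $\Lambda$ and over the set of bad steps gives probability at most $4^{n_L}(8\Delta q/\zeta)^{\zeta m/4}$. Since $n_L\le\Delta m/2$, this tends to zero for small $q$. ∎

*Proof of Thm. 5.* Condition on $A_L$ and $x_L$, and assume the conclusion of Lemma 11. We may suppose that some minimizer $z$ for $F(y_L)$ has support $T$ with $|S_L\setminus T|\ge\zeta m$, since otherwise there is nothing to prove.

**Part I: $\mathcal U$ is thin on many checks.** Let $X$ be the support of $y_L-A_Lz$, which is empty if $K=\infty$. Put $V=V_T+\operatorname{span}\{\mathbf e_a:a\in X\}$. By complementary slackness, $\langle\mathbf a_j,u\rangle$ for $j\in T$ and $u_a$ for $a\in X$ are constant on $\mathcal U$. So $\mathcal U-\mathcal U$ is orthogonal to $V$.

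We have $y_L\in V$, and for given $A_L$ only finitely many subspaces $V$ can arise. Since $x_L$ is generic, almost surely
$$V_{S_L}\subseteq V.\tag{12}$$
If $|X|\ge\zeta m/2$, then $X$ lies within one $V$-class. Otherwise (12) shows that $\Lambda=S_L\cup T$ satisfies
$$|\Lambda|-\dim V_\Lambda\ge(|T|+\zeta m)-(|T|+|X|)\ge\zeta m/2,$$
and Lemma 11 applies. In both cases some $V$-class $\mathcal R$ has size at least $2qm$. Hence there are $u^\circ\in\mathcal U$ and $\chi\in\{\pm1\}^{\mathcal R}$ such that every $u\in\mathcal U$ has $u_{\mathcal R}=u^\circ_{\mathcal R}+t\chi$ for some $t\in\mathbb R$.

**Part II: condition (5) fails.** Now expose $A_H$, and take $c=1/(2\log(1/q))$. For large $m$, a column with $d_i\le c\log k_H$ has $d_i\le qm$. It is then supported in $\mathcal R$ with probability at least $q^{d_i}\ge k_H^{-1/2}$. So the number $\nu$ of columns in $S_H$ supported in $\mathcal R$ tends to infinity in probability.

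Condition on these $\nu$ columns up to their overall signs. Their inner products with $u\in\mathcal U$ are affine functions of $t$, so they realize at most $\nu+1$ sign patterns in $\{\pm1\}^\nu$. Condition (5) prescribes one pattern, and the overall signs make that pattern uniformly distributed. Thus (5) holds with conditional probability at most $(\nu+1)2^{-\nu}$, which tends to zero. ∎

*Proof of Prop. 6.* Condition on $A_L$ and $x_L$. Suppose that $F(y_L)$ has a minimizer $z\ne x_L$, with support $T$. If $|T|<m$, then (12) and the independence of any $m$ columns force $S_L\subseteq T$, and then $z=x_L$. Hence $|T|\ge m$, so $V_T=\mathbb R^m$ and $\mathcal U$ is a single point $u$. The entries of $A_H^\top u$ are independent and symmetric. They have the $k_H$ signs required by (5) with probability at most $2^{-k_H}$. ∎
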